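# A Volumetric Characterization of the Split Closure of a Mixed Integer Linear Program over a Random Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2005 Vielma indexed the split cuts of a basis by the points of a lattice and showed that they dominate the cuts of Köppe and Weismantel. We ask how strong these cuts are when the lattice is typical. We fix a pointed, full dimensional polyhedron in $\mathbb R^n$ and a linear objective with bounded sublevel sets, and we require $p\ge3$ coordinates to lie in a Haar random affine lattice. Up to a dilation by $\exp(O(\log n/p))$, one explicit convex function decides with high probability which bounds the split closure proves. For a single basis, with $p\to\infty$ and $\log n=o(p)$, the Löwner ellipsoid of the rays determines the improvement over the linear relaxation to within 5%. When all variables are integer, the split and Chvátal–Gomory closures have the same threshold, up to a dilation of the same order. On a cone they then close asymptotically the same fraction of the integrality gap, namely the $n$-th root of the Mahler volume of the cross section defined by the objective. For a basis this fraction is $(e^2+o(1))/n$.

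**Keywords:** Split closure; Chvátal–Gomory closure; Random lattices; Polar volume; Integrality gap

## 1 Introduction

The split closure was defined by Cook, Kannan and Schrijver [15] in 1990. Andersen, Cornuéjols and Li [3] reduced it to the split closures of the cones defined by bases. In 2005 Vielma [28] described each of these with one cut for every point of a lattice introduced by Köppe and Weismantel [20]. He also proved that this cut dominates the one that [20] attaches to the same point. The family in [20] contains all Chvátal–Gomory (CG) cuts of the basis.

This description separates the cone from the lattice, and so it suggests a question. *If the cone is fixed and the lattice is typical, what bound do all these cuts prove together, and how much is the domination worth?*

In the worst case it is worth an unbounded factor. For even $q$, minimize $x_1+x_2$ over $x\in\mathbb Z^2_+$ with $x_1-x_2\equiv q/2\pmod q$. One split proves the bound $q/2$, while $(1/2,1/2)$ satisfies all CG cuts. The split closure can in turn be arbitrarily weak compared with the mixed integer hull [9].

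The closest average case results are those of Basu, Cornuéjols and Molinaro [10], Del Pia, Wagner and Weismantel [16], and He, Ahmed and Nemhauser [18]. They compare split cuts with other cuts for two integer variables. Random lattices have been used for the gap of group problems [1], for the multiples of one CG cut [2], and for integer hulls [7]. Banaszczyk [6] showed that one dual vector certifies the distance from a point to a lattice within a factor linear in the dimension. We know of no earlier asymptotic formula for the value of the split closure in growing dimension.

We consider a pointed, full dimensional polyhedron in $\mathbb R^n$ with $p\ge3$ coordinates in a random affine lattice, and an objective with bounded sublevel sets. Let $W(x)$ be the volume of the set of disjunctions that cut off $x$. We prove three results.

1. The split closure behaves like the convex set $\{W\le1\}$ when we optimize over it. The error is a dilation by $\exp(O(\log n/p))$, whatever the number of constraints (Theorem 1).
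2. Consider a basis with positive reduced costs, and let $p\to\infty$ with $\log n=o(p)$. Normalized by the Löwner ellipsoid of the rays, the gain over the linear relaxation lies asymptotically between $2.589\ldots$ and $e=2.718\ldots$ (Theorem 2).
3. If $p=n$, the CG closure has the same threshold as the split closure (Theorem 3). On a cone the two bounds agree within a factor $1+O(\log n/n)$, and a Mahler volume gives the fraction of the gap that they close (Corollary 3).

These statements hold with high probability. They make no claim about structured problems such as 0–1 programs. Corollary 4 transfers the last one to integer data, namely to cyclic group problems of large prime order.

The main difficulty is to cut off a whole sublevel set when we only know two moments of the random set of cuts. We do so with one weighted sum of the cuts that are violated at a well chosen point.

Section 2 measures the violated cuts and Section 3 proves the threshold theorem. Section 4 treats bases and Section 5 treats pure integer programs.

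## 2 Violated Split Cuts

Throughout, $P=\{x\in\mathbb R^n:Ax\le b\}$ is full dimensional, and $A$ is a real matrix of rank $n$ with non-zero rows $a_i$. We write $s(x)=b-Ax$. The integer variables are the first $p$ coordinates $x_I$, where $3\le p\le n$. Vectors $\pi\in\mathbb R^p$ are padded with zeros when needed. Volume is denoted by $|\cdot|$, positive and negative parts by $\mu^+$ and $\mu^-$, and the number $3.14159\ldots$ by $\varpi$.

For $\omega=(\pi,\pi_0)\in\mathbb R^{p+1}$ let
$$P^\omega:=\overline{\operatorname{conv}}\{y\in P:\pi^Ty\le\pi_0\ \text{ or }\ \pi^Ty\ge\pi_0+1\}.$$
For a closed convex set $K\subseteq P$, define the *depth* of $x\in P$ by
$$\phi_K(x):=\sup\{1-\ell(x):\ \ell\text{ affine},\ \ell\ge0\text{ on }P,\ \ell\ge1\text{ on }K\}.$$
This function is convex, takes values in $[0,1]$ and vanishes on $K$.

For $x\in\operatorname{int}P$ and $g\in(0,1)$, linear programming duality gives
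$$\begin{aligned}h_x(\pi,g)&:=\max\{\pi^Td:\ x+(1-g)d\in P,\ x-gd\in P\}\\&\phantom{:}=\min\Big\{\frac{(\mu^+)^Ts(x)}{1-g}+\frac{(\mu^-)^Ts(x)}{g}:\ A^T\mu=\pi\Big\}.\end{aligned}\tag{1}$$
The feasible vectors $d$ form a polytope that contains a ball about $0$ whose radius does not depend on $g$. Hence $h_x(\cdot,g)$ is finite and positively homogeneous, and $\{h_x<1\}$ is bounded.

Program (1) is essentially the membership program of Bonami [11]. The cut in the next proof is that of Caprara and Letchford [12], in the form of [28, inequality (55)].

**Proposition 1.** *Let $x\in\operatorname{int}P$ and $g=\pi^Tx-\pi_0$. Then $x\notin P^\omega$ if and only if $0<g<1$ and $h_x(\pi,g)<1$. In that case*
$$\phi_{P^\omega}(x)\ge4g(1-g)\big(1-h_x(\pi,g)\big).\tag{2}$$

*Proof.* If $g\notin(0,1)$, then $x$ satisfies the disjunction. So let $0<g<1$ and write $h=h_x(\pi,g)$. If $h\ge1$, take an optimal $d$ in (1). Both $x+(1-g)d$ and $x-gd$ satisfy the disjunction, so $x\in P^\omega$.

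If $h<1$, take an optimal $\mu$ and put $\sigma^\pm=(\mu^\pm)^Ts(x)$. Since $\sigma^+<1-g$ and $\sigma^-<g$, we have
$$f:=\mu^Tb-\pi_0=g+\sigma^+-\sigma^-\in(0,1).$$
The affine function
$$\ell(y):=\frac{(\mu^+)^Ts(y)}{f}+\frac{(\mu^-)^Ts(y)}{1-f}$$
is non-negative on $P$. The two sides of the disjunction read $\mu^Ts(y)\ge f$ and $\mu^Ts(y)\le f-1$, so $\ell\ge1$ on $P^\omega$. Moreover,
$$\begin{aligned}f(1-f)(1-\ell(x))&=(f-\sigma^+)(1-f-\sigma^-)-\sigma^+\sigma^-\\&=(g-\sigma^-)(1-g-\sigma^+)-\sigma^+\sigma^-=g(1-g)(1-h).\end{aligned}$$
As $f(1-f)\le1/4$, this gives (2), and hence $x\notin P^\omega$. □

**Definition 1.** For $x\in\operatorname{int}P$ let
$$W(x):=\big|\{\omega:x\notin P^\omega\}\big|=\frac1{p!}\int_0^1\!\!\int_{\mathbb R^p}e^{-h_x(\pi,g)}\,d\pi\,dg.\tag{3}$$

The equality follows from Proposition 1, the volume preserving substitution $\pi_0=\pi^Tx-g$, and the homogeneity of $h_x$. By (1), $h_x$ is concave in $x$, so $W$ is convex.

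We next show that the violated cuts are not too shallow on average.

**Proposition 2.** *For $x\in\operatorname{int}P$ we have $\int\phi_{P^\omega}(x)^2\,d\omega\ge W(x)/(p+2)^4$.*

*Proof.* Let $m(g)=|\{\pi:h_x(\pi,g)<1\}|$, so that $W(x)=\int_0^1m$. By (1), $(1-g)h_x(\pi,g)$ is non-increasing in $g$. Hence $m(g)/(1-g)^p$ is non-decreasing, and for $0<t<1$
$$\frac{\int_0^tm}{\int_0^1m}\le\frac{\int_0^t(1-g)^p\,dg}{\int_0^1(1-g)^p\,dg}\le(p+1)t.$$
We also have $m(g)=m(1-g)$, because $h_x(-\pi,1-g)=h_x(\pi,g)$.

Take $t=1/(4p+4)$. The interval $[t,1-t]$ then carries at least half of $W(x)$, and on it $4g(1-g)\ge1/(p+2)$. By homogeneity,
$$\int_{\{h_x(\cdot,g)<1\}}(1-h_x)^2\,d\pi=\frac{2m(g)}{(p+1)(p+2)}.$$
Integrating the square of (2) over $g\in[t,1-t]$ gives the claim. □

## 3 Random Lattices and the Threshold of the Split Closure

Let $G\mathbb Z^p$ be drawn from the invariant probability measure on $SL_p(\mathbb R)/SL_p(\mathbb Z)$. Let $\tau$ be independent and uniform in $[0,1)^p$. We impose the condition
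$$x_I\in\Lambda:=G(\mathbb Z^p+\tau).$$
Equivalently, we keep $\mathbb Z^p$ and apply a random volume preserving affine map to the integer coordinates of $P$. The law of $\Lambda$ is translation invariant.

Let $\Pi$ be the set of pairs $(\pi,\pi_0)$ for which $y\mapsto\pi^Ty-\pi_0$ maps $\Lambda$ onto $\mathbb Z$. Thus
$$\Pi=\{(G^{-T}k,\ k^T\tau+j):\ k\in\mathbb Z^p\text{ primitive},\ j\in\mathbb Z\}.$$
The strip of a non-primitive split lies in the strip of a primitive one, so the split closure is $SC=\bigcap_{\omega\in\Pi}P^\omega$.

Fix $c\in\mathbb R^n$ and let
$$z_{SC}:=\inf\{c^Tx:x\in SC\},\qquad z_{IP}:=\inf\{c^Tx:x\in P,\ x_I\in\Lambda\}.$$
We call $z$ *admissible* if $P_z:=\{x\in P:c^Tx\le z\}$ is bounded and meets $\operatorname{int}P$. For such $z$, the inequality $z_{SC}\le z$ holds exactly when $SC$ meets $P_z$.

**Theorem 1.** *Let $z$ be admissible and let $w(z):=\inf\{W(x):x\in P_z\cap\operatorname{int}P\}$. Then*
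$$\Pr(z_{SC}>z)\le w(z),\qquad\Pr(z_{SC}\le z)\le\frac{40(n+2)^6}{w(z)}.$$

Dilating $P$ and $z$ by $\lambda$ divides $w(z)$ by $\lambda^p$. The probability that the split closure proves the bound therefore falls from $1-1/n$ to $1/n$ within a dilation by $\exp(O(\log n/p))$. For a polytope we may take $c=0$ and $z=0$, which gives the threshold for $SC=\emptyset$.

The proof needs two moments of $\Pi$. We use the following mean value formulas for a bounded Borel function $H$ on $\mathbb R^p$ with bounded support, where $\zeta=\sum_{j\ge1}j^{-p}<1.25$.

- The sum of $H(Gk)$ over non-zero $k\in\mathbb Z^p$ has mean $\int H$. The sum over primitive $k$ has mean $\zeta^{-1}\int H$ (Siegel [27]).
- For $p\ge3$, the sum of $H(Gk)H(Gk')$ over primitive $k,k'$ with $k'\ne\pm k$ has mean $\zeta^{-2}(\int H)^2$ (Rogers [25]).

The same formulas hold for $G^{-T}$, since the dual lattice has the same law.

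**Proposition 3.**

1. *Let $F$ be a bounded Borel map from $\mathbb R^{p+1}$ to a Euclidean space, with bounded support. Suppose that each $F(\pi,\cdot)$ vanishes outside an open interval of length one. Then $S=\zeta\sum_{\omega\in\Pi}F(\omega)$ satisfies*
$$\mathbb ES=\int F,\qquad\mathbb E\Big\|S-\int F\Big\|^2\le2\zeta\int\|F\|^2.$$
2. *For a bounded Borel set $Q\subseteq\mathbb R^p$ we have $\Pr(\Lambda\cap Q\ne\emptyset)\le|Q|$ and $\Pr(\Lambda\cap Q=\emptyset)\le1/|Q|$.*

*Proof.* For part 1 we may treat each orthonormal coordinate separately, so let $F$ be real. Put
$$X_k=\sum_jF(G^{-T}k,k^T\tau+j),\qquad H(\pi)=\int F(\pi,t)\,dt.$$
The sum $X_k$ has at most one non-zero term. Averaging over $\tau$ turns $X_k$ into $H(G^{-T}k)$ and $X_k^2$ into $\int F(G^{-T}k,t)^2dt$. Siegel's formula then gives the mean of $S$, and it gives $\mathbb E\sum X_k^2=\zeta^{-1}\int F^2$.

Primitive vectors $k'\ne\pm k$ are linearly independent, so $k^T\tau$ and $k'^T\tau$ are independent modulo one. By Rogers' formula these pairs contribute $(\int F)^2$ to $\mathbb ES^2$. The pairs $k'=\pm k$ contribute at most $2\zeta^2\,\mathbb E\sum X_k^2$.

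For part 2 let $N$ be the number of points of $\Lambda$ in $Q$. Averaging over $\tau$ and using Siegel's formula,
$$\mathbb EN=|Q|,\qquad\mathbb EN(N-1)=\mathbb E\sum_{k\ne0}|Q\cap(Q-Gk)|=|Q|^2.$$
So $N$ has variance $|Q|$, and the inequalities of Markov and Chebyshev apply. □

We also need the volume of the polar. For $x\in\operatorname{int}P$ let
$$L(x):=(P-x)^\circ=\operatorname{conv}\big(\{0\}\cup\{a_i/s_i(x)\}_i\big),\qquad V(x):=|L(x)|.$$
The function $\log V$ is the universal barrier of Nesterov and Nemirovskii [23]. For polytopes its sublevel sets are the Santaló regions of Meyer and Werner [22]. Every row belongs to a non-singular $n\times n$ submatrix $\bar B$ of $A$, with row set $B$ say, and
$$V(x)\ge\frac{|\det\bar B|}{n!\prod_{i\in B}s_i(x)}.$$
Hence $V$ tends to infinity at every boundary point of $P$.

**Lemma 1.** *Fix $x\in\operatorname{int}P$. Let $T$ be the set of affine functions $u$ with $u\le1$ on $P$ and $u(x)\ge0$. Put*
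$$\bar\alpha:=\frac{\nabla V(x)}{(n+2)V(x)},\qquad\bar u(y):=\bar\alpha^T(y-x)+\frac1{n+2}.$$
*Then $\bar u\in T$. Moreover, there is a Euclidean norm on affine functions such that $\|u\|\le2(n+2)$ for all $u\in T$, and*
$$|u(y)|\le\|u\|\,(1-\bar u(y))\quad\text{for all affine }u\text{ and all }y\in P.\tag{4}$$

*Proof.* Write $u(y)=\alpha^T(y-x)+\beta$. In these coordinates $T$ is the pyramid with base $L(x)\times\{0\}$ and apex $(0,1)$. We have
$$V(x)=\frac1{n!}\int\exp\Big(\alpha^Tx-\sup_{y\in P}\alpha^Ty\Big)d\alpha.$$
Differentiating and using homogeneity gives $\nabla V(x)=(n+1)\int_{L(x)}\alpha\,d\alpha$. Thus $\bar u$ is the centroid of $T$.

A convex body in $\mathbb R^d$ with centroid $0$ and identity covariance contains the unit ball and lies in the ball of radius $d+1$ [19, Theorem 4.1]. So, in a suitable Euclidean norm, $T$ lies between the balls of radii $1$ and $n+2$ about $\bar u$. The first bound follows because $0\in T$. Inequality (4) follows because $\bar u\pm u/\|u\|\in T$ for $u\ne0$. □

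The next lemma is the main step.

**Lemma 2.** *For each $\omega$ let $K_\omega$ be closed and convex with $P^\omega\subseteq K_\omega\subseteq P$. Suppose that $\phi_\omega(x):=\phi_{K_\omega}(x)$ is Borel in $\omega$, and put $\Phi(x):=\int\phi_\omega(x)^2d\omega$. If $z$ is admissible and $\Phi\ge\nu>0$ on $P_z\cap\operatorname{int}P$, then*
$$\Pr\Big(P_z\cap\bigcap_{\omega\in\Pi}K_\omega\ne\emptyset\Big)\le\frac{40(n+2)^2}{\nu}.$$

*Proof.* On $\operatorname{int}P$ the function $\Phi$ is convex and at most $W$, hence continuous. Since $P_z$ is compact and $V$ tends to infinity at the boundary of $P$, the function
$$\log\Phi+\frac{\log V}{n+2}$$
attains its minimum over $P_z\cap\operatorname{int}P$ at some point $x$. This point does not depend on $\Lambda$. We apply Lemma 1 at $x$ and write $\Phi_0=\Phi(x)$.

The convex function $y\mapsto\Phi(y)/\Phi_0+\bar\alpha^Ty$ has the same directional derivatives at $x$ as the function just minimized. It is therefore also minimized at $x$, and there is $\eta\in\partial\Phi(x)$ with
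$$(\eta/\Phi_0+\bar\alpha)^T(y-x)\ge0\qquad\forall y\in P_z.\tag{5}$$

A subgradient of an integral of convex functions is an integral of subgradients, provided that their local Lipschitz constants are integrable [14, Theorem 2.7.2]. That condition holds here. On a small simplex around $x$, the non-negative convex function $\phi_\omega^2$ is bounded by the sum of its values at the vertices, and this sum is integrable in $\omega$. Hence
$$\eta=2\int\phi_\omega(x)\xi_\omega\,d\omega$$
for a measurable choice of $\xi_\omega\in\partial\phi_\omega(x)$.

Let $u_\omega(y):=\phi_\omega(x)+\xi_\omega^T(y-x)$. Since $u_\omega\le\phi_\omega$ on $P$, we have $u_\omega\in T$, and $u_\omega\le0$ on $K_\omega$. Define the affine functions
$$U:=\int\phi_\omega(x)u_\omega\,d\omega,\qquad S:=\zeta\sum_{\omega\in\Pi}\phi_\omega(x)u_\omega.$$
Then $S\le0$ on $\bigcap_{\omega\in\Pi}K_\omega$. For $y\in P_z$, inequality (5) gives
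$$U(y)=\Phi_0+\tfrac12\eta^T(y-x)\ge\frac{\Phi_0}2+\frac{\Phi_0}2\big(1-\bar u(y)\big).$$
If $\|S-U\|\le\Phi_0/2$, then (4) shows that $S\ge\Phi_0/2>0$ on all of $P_z$. In that case the intersection in the statement is empty.

By Proposition 1, the map $\omega\mapsto\phi_\omega(x)u_\omega$ satisfies the hypotheses of Proposition 3. Therefore $\mathbb E\|S-U\|^2\le8\zeta(n+2)^2\Phi_0$, and
$$\Pr\big(\|S-U\|>\Phi_0/2\big)\le\frac{32\zeta(n+2)^2}{\Phi_0}\le\frac{40(n+2)^2}{\nu}.\qquad\square$$

*Proof of Theorem 1.* If $z_{SC}>z$, then every $x\in P_z\cap\operatorname{int}P$ is cut off by some $\omega\in\Pi$. For a fixed $x$ the expected number of such $\omega$ is $W(x)/\zeta$. This proves the first inequality.

For the second, apply Lemma 2 with $K_\omega=P^\omega$. The depth is semialgebraic in $\omega$, hence Borel. Proposition 2 allows us to take $\nu=w(z)/(p+2)^4$. □

## 4 Basic Split Closures

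Now let $P=P(B)=\{x:\bar Bx\le\bar b\}$, where $\bar B$ is non-singular and all reduced costs are positive. We move the apex to the origin, so that objective values are measured from the optimum of the linear relaxation.

Scale the extreme rays to have cost one, and let $r^1,\dots,r^n\in\mathbb R^p$ be their integer coordinates. Scale the rows so that the slacks $s_j$ are the coefficients of the rays. Then $c^Tx=\sum s_j$, and the only feasible multiplier in (1) is given by $\mu_j=-\pi^Tr^j$. Thus
$$h_x(\pi,g)=\sum_js_j\,\psi_g(\pi^Tr^j),\qquad\psi_g(t):=\frac{t^+}{g}+\frac{t^-}{1-g}.\tag{6}$$
Note that $\int_{\mathbb R}e^{-\psi_g}=1$ for every $g$. Let
$$\theta:=w(1)^{1/p},\qquad Q:=\operatorname{conv}\{0,r^1,\dots,r^n\}.$$

The Löwner ellipsoid of the rays is the ellipsoid of least volume containing all $\pm r^j$. Let $\rho$ be the radius of a ball of the same volume. Let $\kappa_p$ be the volume of the unit ball in $\mathbb R^p$, let $\beta_p$ be the mean of $u_1^+$ over the unit sphere, and put
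$$\gamma_p:=\frac1{\beta_p}\Big(\kappa_p\int_0^1g^p(1-g)^p\,dg\Big)^{1/p}.$$
Since $\beta_p\sim(2\varpi p)^{-1/2}$ and $\kappa_p^{1/p}\sim(2\varpi e/p)^{1/2}$, we have $\gamma_p\to\varpi\sqrt e/2=2.589\ldots$

We write $X\approx Y$ if $X/Y=\exp(O(\log n/p))$ with probability $1-O(1/n)$, where both implied constants are absolute.

**Theorem 2.** *For every basis with positive reduced costs we have $z_{SC}\approx\theta$ and $z_{IP}\approx|Q|^{-1/p}$. Moreover,*
$$\gamma_p\le\theta\rho\le\frac{p}{(p!)^{1/p}}<e.\tag{7}$$
*For each $p$ the upper bound is attained when $n=p$, and the lower bound can be approached as $n\to\infty$.*

*Proof.* By (6), $w(z)=(\theta/z)^p$. Also, $z_{IP}\le z$ exactly when $\Lambda$ meets $zQ$. The first two claims therefore follow from Theorem 1 and Proposition 3.

An invertible linear map of the $r^j$ does not change $\theta\rho$. So we may assume that the Löwner ellipsoid is the unit ball. By John's theorem [5] there are weights $\lambda_j\ge0$, positive only for unit vectors $r^j$, such that
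$$\sum\lambda_jr^j(r^j)^T=I,\qquad\sum\lambda_j=p.\tag{8}$$
Under (8), Ball's form of the Brascamp–Lieb inequality [5] states that
$$\int\prod_jF(\pi^Tr^j)^{\lambda_j}\,d\pi\le1$$
for every probability density $F$ on $\mathbb R$. Take $F=e^{-\psi_g}$. Then (3) and (6) give $W\le1/p!$ at the point with slacks $\lambda_j+\varepsilon$. Rescaling and letting $\varepsilon\to0$ gives $w(1)\le p^p/p!$.

For the lower bound let $\sum s_j\le1$. Since $\|r^j\|\le1$, the mean of $h_x(\cdot,g)$ over the unit sphere is at most $\beta_p/(g(1-g))$. Polar coordinates and Jensen's inequality give
$$|\{\pi:h_x(\pi,g)<1\}|\ge\kappa_p\big(g(1-g)/\beta_p\big)^p.$$
Integrating over $g$ yields $\theta\ge\gamma_p$.

If $n=p$, the substitution $t_j=\pi^Tr^j$ in (3) gives
$$W(x)=\frac1{n!\,|\det(r^1,\dots,r^n)|\prod_js_j}=V(x).\tag{9}$$
In this case $\rho^n=|\det(r^1,\dots,r^n)|$. The minimum of (9) over $\sum s_j\le1$ is at $s_j=1/n$, so the upper bound is attained.

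Finally, let the $r^j$ be unit vectors that become equidistributed on the sphere, and take $s_j=1/n$. Then $g(1-g)h_x(\pi,g)\to\beta_p$ uniformly in $g$ and in unit vectors $\pi$. Since $\rho\le1$, we obtain $\theta\rho\to\gamma_p$. □

**Corollary 1.** *Let $p\to\infty$ and $\log n=o(p)$. For any bases with positive reduced costs, with probability tending to one,*
$$\frac7p\le\frac{z_{SC}}{z_{IP}}\le C\,\frac{\sqrt{\log(1+n/p)}}{p},$$
*where $C$ is an absolute constant.*

*Proof.* The ratio is $(1+o(1))\theta|Q|^{1/p}$ with probability tending to one. This quantity is invariant under linear maps, so we normalize as in (8). The convex hull of $n$ points of the unit ball and their negatives has volume at most $(C'\sqrt{\log(1+n/p)}/p)^p$ [13]. With (7), this gives the upper bound.

Under (8), Barthe's inequality [8] states that $\int H\ge1$ whenever $H$ is measurable and
$$H\Big(\sum\lambda_jt_jr^j\Big)\ge\prod F(t_j)^{\lambda_j}\qquad\forall t$$
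for a probability density $F$. Let $F(t)=e^{-t}$ on $t\ge0$, and let $H(y)=\exp(-\inf\{t>0:y\in tQ\})$. This gives $p!\,|Q|\ge1$. The lower bound follows because $e\gamma_p\to7.03\ldots$ □

## 5 Pure Integer Programs and the Chvátal–Gomory Closure

Call $\omega\in\Pi$ *one sided* if $\pi^Ty<\pi_0+1$ on $P$. The inequality $\pi^Ty\le\pi_0$ is then a CG cut. Let $z_{CG}\le z_{SC}$ be the bound given by all such cuts.

With continuous variables there may be no CG cuts at all, as happens in Section 4 when $0\in\operatorname{int}Q$. From now on let $p=n$.

**Proposition 4.** *If $p=n$, then $W(x)\le V(x)$ for every $x\in\operatorname{int}P$.*

*Proof.* Suppose that $h_x(\pi,g)<1$, and let $\mu$ be optimal in (1). With $s_i=s_i(x)$,
$$\pi=\sum_i\frac{\mu_i^+s_i}{1-g}\cdot\frac{(1-g)a_i}{s_i}+\sum_i\frac{\mu_i^-s_i}{g}\cdot\frac{-g\,a_i}{s_i}.$$
The weights sum to less than one, so $\pi\in\operatorname{conv}((1-g)L\cup-gL)$, where $L=L(x)$. Artstein-Avidan, Einhorn, Florentin and Ostrover [4, Theorem 1.5] proved that this convex hull has volume at most $|L|$, for every convex body $L$ containing $0$ and every $g\in[0,1]$. Now integrate over $g$. □

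By (9), equality holds for a basis.

**Theorem 3.** *Let $p=n$, let $z$ be admissible, and let $v(z):=\inf\{V(x):x\in P_z\cap\operatorname{int}P\}$. Then*
$$\Pr(z_{SC}>z)\le v(z),\qquad\Pr(z_{CG}\le z)\le\frac{20(n+2)^5}{v(z)}.$$

*Proof.* The first inequality follows from Theorem 1 and Proposition 4.

For the second, let $K_\omega=P^\omega$ if $\pi^Ty<\pi_0+1$ on $P$, and let $K_\omega=P$ otherwise. The depth is again semialgebraic. Fix $x\in\operatorname{int}P$, and put $g=\pi^Tx-\pi_0$ and $\sigma=\sup_{y\in P}\pi^T(y-x)$. If $g>0$ and $g+\sigma<1$, then
$$\ell(y)=\frac{\sigma-\pi^T(y-x)}{\sigma+g}$$
is non-negative on $P$ and at least one on $K_\omega$. Thus $\phi_\omega(x)\ge g/(\sigma+g)\ge g$.

For fixed $g\in(0,1)$, the vectors $\pi$ with $\sigma<1-g$ fill a volume $(1-g)^nV(x)$. Hence
$$\Phi(x)\ge V(x)\int_0^1g^2(1-g)^n\,dg\ge\frac{2V(x)}{(n+2)^3},$$
and Lemma 2 applies. □

**Corollary 2.** *Let $p=n$, let $z$ be admissible, and let $0<\delta<1$. Put $\lambda=(20(n+2)^5/\delta^2)^{1/n}$. If the split closure of $P$ misses $P_z$ with probability at least $\delta$, then the CG closure of $\lambda^{-1}P$ misses $\lambda^{-1}P_z$ with probability at least $1-\delta$.*

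*Proof.* The hypothesis gives $v(z)\ge\delta$. Shrinking by $\lambda$ multiplies $v(z)$ by $\lambda^n$. □

For a cone, a dilation only rescales the objective, so we can compare the bounds on the same instance. The *Mahler volume* of a convex body $D$, computed in its affine hull, is
$$\mathcal M(D):=\min_{y\in\operatorname{relint}D}|D|\,|(D-y)^\circ|.$$

**Corollary 3.** *Let $p=n$. Let $P$ be a cone with apex $0$, let $c$ be positive on $P\setminus\{0\}$, and let $D=\{x\in P:c^Tx=1\}$. Then*
$$z_{CG}\approx z_{SC}\approx\mathcal M(D)^{1/n}\,z_{IP}.$$
*In particular, for a basis with positive reduced costs,*
$$z_{CG}\approx z_{SC}\approx\frac{e^2}{n}\,z_{IP}.$$

*Proof.* We have $v(z)=z^{-n}v(1)$ and $z_{CG}\le z_{SC}$. Theorem 3 therefore gives $z_{CG}\approx z_{SC}\approx v(1)^{1/n}$. Proposition 3 gives $z_{IP}\approx|P_1|^{-1/n}$.

The product $v(1)|P_1|$ is invariant under linear changes of coordinates, so assume that $c=e_n$. Then $|P_1|=|D|/n$. For $x\in\operatorname{relint}D$, a shear maps $L(x)$ to a pyramid of height one over $(D-x)^\circ$. Hence $v(1)|P_1|=\mathcal M(D)/n^2$, and the factor $n^{2/n}$ is absorbed in $\approx$.

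For a basis, (9) gives $v(1)|P_1|=n^n/(n!)^2$. Stirling's formula finishes the proof. □

This settles the value of the domination in [28] for typical pure integer bases. The Köppe–Weismantel cuts with non-negative multipliers are the CG cuts, and each cut of their family is dominated by a split cut [28, Proposition 10]. Their bound thus lies between $z_{CG}$ and $z_{SC}$, and with high probability the domination gains only a factor $1+O(\log n/n)$.

The Blaschke–Santaló inequality $\mathcal M(D)\le\kappa_{n-1}^2$ [26] shows that no cone has a typical fraction above $(2\varpi e+o(1))/n$. The reverse inequality of Bourgain and Milman (see [21]) gives a lower bound of order $1/n$. Mahler's conjecture says that simplices minimize $\mathcal M$, which would make bases asymptotically the worst cones. A proof of that conjecture has been announced in [24], but we do not use it.

We end with a version for integer data. Let $q$ be prime, and choose $a\in\mathbb F_q^n\setminus\{0\}$ and $a_0\in\mathbb F_q$ uniformly and independently. Consider the group problem
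$$\min\{c^Tx:\ x\in\mathbb Z^n_+,\ a^Tx\equiv a_0\pmod q\}.\tag{10}$$
Its closures are those of $\mathbb R^n_+$ with respect to the integer solutions of the congruence. This is the slack form of a basis with integer data and determinant $q$.

**Corollary 4.** *Fix $n\ge3$ and $c>0$, and put $\Delta=(q\prod_jc_j)^{1/n}$. For all primes $q\ge q_0(n,c)$, problem (10) satisfies*
$$z_{CG}\approx z_{SC}\approx e\Delta,\qquad z_{IP}\approx n\Delta/e.$$

*Proof.* Scale the solution set of the congruence by $q^{-1/n}$ and call it $\Lambda_q$. Uniform sublattices of $\mathbb Z^n$ of prime index $q$, scaled in this way, converge in law to the Haar random lattice [17]. Adding an independent uniform vector from $q^{-1/n}[0,1)^n$ makes the shift of $\Lambda_q$ exactly uniform. Since this vector tends to zero, $\Lambda_q$ converges in law to $\Lambda$.

For $P=\mathbb R^n_+$ we have $\theta^n=n^n\prod c_j/n!$ and $|Q|^{-1}=n!\prod c_j$. Let $\lambda^n=20(n+2)^6$, and let $x$ be the point with $c_jx_j=\lambda\theta/n$ for all $j$. Consider the following events.

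1. The lattice misses $\lambda^{-1}|Q|^{-1/n}Q$ and meets the interior of $\lambda|Q|^{-1/n}Q$.
2. The set $\Pi$ misses the closure of $\{\omega:x\notin P^\omega\}$.
3. Finitely many CG cuts, whose vectors $\pi$ have only negative entries, together cut off all of $P_{\theta/\lambda}$.

Each event is open in the space of affine lattices. The set in event 2 is bounded and semialgebraic, so its closure has volume $W(x)=\lambda^{-n}$. For $\Lambda$, almost surely no $\pi$ has a zero entry. By compactness, event 3 then coincides with $z_{CG}>\theta/\lambda$.

By Proposition 3, Theorem 3 and (9), all three events hold for $\Lambda$ with probability at least
$$1-3\lambda^{-n}-\frac1{n+2}>1-\frac1n.$$
Since they are open, they hold for $\Lambda_q$ with probability above $1-1/n$ when $q$ is large. They imply that $\theta/\lambda<z_{CG}\le z_{SC}\le\lambda\theta$, and that $z_{IP}$ is within a factor $\lambda$ of $|Q|^{-1/n}$. Undoing the scaling and applying Stirling's formula gives the result. □

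The proof does not give an explicit value for $q_0(n,c)$.
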